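# Optimal Compression to at Most $n$ Vectors in a Secant Bundle Method for Nonsmooth Optimization on $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which bundle compression rule is best in Kiwiel's generalization of the discrete gradient and secant methods. Let $n\ge2$, let $\kappa$ be the descent parameter, and let $R$ be the ratio of a bound on the secants to the stationarity target. We show that subgradient selection, which stores at most $n$ vectors, makes at most $400(1-\kappa)^{-2}R^{2-2^{2-n}}$ consecutive null steps. Up to a factor depending only on $\kappa$, no deterministic rule that stores at most $n$ past secants and aggregates has a better worst case. With at most $n-1$ stored vectors, every such rule has a worst case of order $R^2$. In the plane, selection has the optimal order even among rules with unlimited storage.

**Keywords** Nonsmooth optimization · Bundle methods · Subgradient selection · Subgradient aggregation · Worst-case complexity

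**Mathematics Subject Classification (2020)** 65K10 · 90C26 · 90C60

## 1 Introduction

We consider the bundle method of Kiwiel [10] for minimizing a locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$ with approximate subgradients, which we call *secants*. It covers the *discrete gradient* (DG) method [1] and the secant method [2], both of which keep every secant computed at the current point. In [10] the bundle may instead be compressed after each null step, for instance by aggregation or selection [9]. The convergence proof treats all compression rules alike. We ask how much speed a given amount of storage can buy, and which rule makes the best use of it.

Let $L$ bound the norms of the secants, let $\nu$ be the stationarity target, and put $R:=L/\nu$. A standard argument shows that every rule makes $O(R^2)$ consecutive null steps. The same order appears in recent analyses of least-norm descent methods [4, 11, 18], whose ancestors include [16]. Related analyses also do not credit a method for storing more than one aggregate: see [8] for the proximal bundle method, and [3, Thm. 4] for Wolfe's nearest point algorithm [17]. The exponential lower bounds of [5, 7] for the latter algorithm concern exact termination as the dimension grows.

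We obtain four results for $n\ge2$. First, selection needs only $O(R^{\alpha_n})$ consecutive null steps, where
$$\alpha_n:=2-2^{2-n}.$$
Second, every deterministic rule allowed in [10] that stores at most $n$ vectors can be forced to make $\Omega(R^{\alpha_n})$ of them. The constants in both bounds are independent of $n$. With one vector fewer, the lower bound becomes $\Omega(R^2)$. Third, whatever its storage, a deterministic rule that discards each vector within $\tau\le\infty$ iterations can be forced to make $\Omega(R^2/\min\{\tau,R\})$ null steps. This settles the optimal order for all storage limits in the plane. Fourth, we find the worst-case order of the total number of iterations with selection, for a fixed radius and steps of that length.

For $n\ge3$ and more than $n$ stored vectors we do not determine the best rule. Our results also concern least-norm directions only. With center-of-gravity directions and all cuts stored, $O(n\log R)$ cuts suffice [4, Thm. 3.7]. Finally, we count secants and not the work of computing them, which can be large for general Lipschitz functions (cf. [6, 12]).

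Our proofs use three known devices: the dual form of the direction finding problem, familiar from maximum margin learning [14]; the independence of the selected vectors, as for Wolfe's corrals [17]; and a resisting oracle with constant function values, as in [13]. The new ingredients are a quadratic recursion for the multipliers ordered by age, and a multilevel adversary that works against every rule with $n$ stored vectors.

Section 2 recalls the method and defines compression rules. Section 3 bounds the number of null steps. Section 4 treats the total iteration count and weaker assumptions on the secants.

## 2 The bundle method and its compression rules

The method of [10] works with a fixed radius $\varepsilon>0$ and target $\nu>0$ until the target is met, and then reduces both. We study one such stage. Let $|\cdot|$ be the Euclidean norm and $\mathbb{S}:=\{d:|d|=1\}$.

**Assumption 2.1** *For all $x\in\mathbb{R}^n$ and $d\in\mathbb{S}$, the secant $\gamma(x,d,\varepsilon)$ satisfies $|\gamma(x,d,\varepsilon)|\le L$ and*
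$$f(x+\varepsilon d)-f(x)=\varepsilon\langle\gamma(x,d,\varepsilon),d\rangle. \tag{1}$$

Our upper bounds need nothing more. Our lower bounds use *exact instances*. In these, $f$ is $C^\infty$, $L$-Lipschitz and bounded below, and each $\gamma(x,d,\varepsilon)$ satisfies (1) and is the gradient of $f$ at a point of $[x,x+\varepsilon d]$. Exact instances meet all the requirements of [10, Assumption 2.1].

**Algorithm 2.1** (one stage of [10, Alg. 2.1])

**Step 0** (*Initialization*). Given $x^1\in\mathbb{R}^n$, $d^0\in\mathbb{S}$ and $\kappa\in(0,1)$, put $g^1:=\gamma(x^1,d^0,\varepsilon)$, $G_1:=\{g^1\}$ and $k:=1$.

**Step 1** (*Direction finding*). Let the *aggregate* $\hat g^k$ be the least-norm point of the convex hull $\operatorname{co}G_k$. If $|\hat g^k|\le\nu$, stop. Otherwise put $d^k:=-\hat g^k/|\hat g^k|$.

**Step 2** (*Serious step*). If $f(x^k+td^k)\le f(x^k)-\kappa t|\hat g^k|$ holds for $t=\varepsilon$, pick $t_k\ge\varepsilon$ for which it holds, put $x^{k+1}:=x^k+t_kd^k$ and $\hat G_k:=\emptyset$, and go to Step 4.

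**Step 3** (*Null step and compression*). Put $x^{k+1}:=x^k$ and choose
$$\hat G_k\subset\{\hat g^k\}\cup G_k\quad\text{with}\quad \hat g^k\in\operatorname{co}\hat G_k. \tag{2}$$

**Step 4** (*New secant*). Put $g^{k+1}:=\gamma(x^{k+1},d^k,\varepsilon)$ and $G_{k+1}:=\hat G_k\cup\{g^{k+1}\}$. Replace $k$ by $k+1$ and return to Step 1.

We shall use the following terms.

*Remark 2.1* (a) A *rule* is any deterministic way of choosing $\hat G_k$ in (2) from the parameters and all the data seen so far. It has *storage* $M$ if $|\hat G_k|\le M$ always. It has *lifetime* $\tau$ if $\hat G_k\subset\{g^j,\hat g^j:k-\tau<j\le k\}$ always. Every rule has lifetime $\infty$.

(b) *Accumulation* takes $\hat G_k:=G_k$, and pure *aggregation* takes $\hat G_k:=\{\hat g^k\}$. By *selection* we mean keeping exactly those members of $G_k$ that have positive weights in a representation of $\hat g^k$ as a convex combination.

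(c) We count only iterations that pass the test of Step 1. A *run* is a maximal sequence of consecutive iterations with the same point $x^k$. All its iterations, except possibly the last, are null steps.

## 3 Complexity analysis

We state the main result first. Throughout, $c_0:=1/14400$; we have not optimized the constants.

**Theorem 3.1** *Let $n\ge2$, $R=L/\nu\ge1$ and $\alpha_n=2-2^{2-n}$.*

(a) *Under Assumption 2.1, selection has storage $n$, and each of its runs has at most $400(1-\kappa)^{-2}R^{\alpha_n}$ iterations.*

(b) *For every rule with storage $n$, there is an exact instance on which Algorithm 2.1 begins with $\lfloor c_0R^{\alpha_n}\rfloor$ null steps.*

(c) *For every rule with storage $n-1$, the same holds with $\lfloor c_0R^2\rfloor$ null steps.*

(d) *For every rule with lifetime $\tau\in\{1,2,\dots,\infty\}$, the same holds with $\lfloor c_0R^2/\min\{\tau,R\}\rfloor$ null steps.*

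The proof occupies the rest of this section. We number the iterations of a run from 1 and put
$$p^k:=\hat g^k/|\hat g^k|^2,\qquad s_k:=|p^k|^2=|\hat g^k|^{-2},\qquad p^0:=0,\qquad s_0:=0,\qquad \delta:=1-\kappa.$$
Call $g$ *tight* at $p$ if $\langle g,p\rangle=1$. By the optimality condition for Step 1, $p^k$ is the only nonzero vector $p$ such that
$$\langle g,p\rangle\ge1\ \ \forall g\in G_k,\quad\text{and $p$ is a nonnegative combination of members of $G_k$ tight at $p$.} \tag{3}$$
The coefficients of this combination sum to $s_k$.

Since $\hat g^{k-1}\in\operatorname{co}G_k$, we have $\langle p^{k-1},p^k\rangle\ge s_{k-1}$. The failed descent test and (1) give $\langle g^k,p^{k-1}\rangle\le\kappa$. Both inequalities are trivial for $k=1$. Hence
$$|p^k-p^{k-1}|^2\le s_k-s_{k-1},\qquad \langle g^k,p^k-p^{k-1}\rangle\ge\delta. \tag{4}$$
Thus $s_k-s_{k-1}\ge\delta^2/L^2$. This yields the standard bound $R^2/\delta^2$ on the length of a run under any rule.

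### 3.1 The upper bound

Scale $f$ so that $L=1$, and suppose that selection is used. Then
$$p^k=\sum_{j\in J_k}\lambda_j^kg^j,\qquad\lambda_j^k>0,\qquad J_k\subset J_{k-1}\cup\{k\},\qquad J_0:=\emptyset.$$
A dropped index never returns, so
$$j\in J_k,\ \ j\le a\le k\quad\Longrightarrow\quad j\in J_a\ \text{ and }\ \langle g^j,p^a\rangle=1. \tag{5}$$
In particular, the vectors $g^j$ with $j\in J_k\setminus\{k\}$ are orthogonal to $p^k-p^{k-1}$, whereas $g^k$ is not, by (4). By induction the selected vectors are linearly independent, and $|J_k|\le n$.

For a given $k$, write $J_k=\{j_1<\dots<j_q\}$ and $\Lambda_i:=\sum_{l\ge i}\lambda^k_{j_l}$. Thus $\Lambda_1=s_k$, and $\Lambda_i=0$ for $i>q$. Put
$$K:=10/\delta,\qquad T_k:=K^2s_k,$$
so that $T_k-T_{k-1}\ge100$.

**Lemma 3.1** *For $1\le i\le q$,*
$$T_k-T_a\le(K\Lambda_{i+1})^2\quad\text{whenever } j_i\le a\le k, \tag{6}$$
$$K\Lambda_i\le\max\{T_{j_i}-T_{j_i-1},\,(K\Lambda_{i+1})^2\}. \tag{7}$$

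*Proof* Write $j:=j_i$ and $\Lambda:=\Lambda_{i+1}$. Let $P$ be the orthogonal projector onto $\{g^{j_1},\dots,g^{j_i}\}^\perp$. Then $|Pp^k|\le\Lambda$. For $j\le a\le k$, (5) gives $p^k-p^a=P(p^k-p^a)$, so
$$0\le s_k-s_a=|Pp^k|^2-|Pp^a|^2\le\Lambda^2.$$
This proves (6), and also $|p^k-p^a|\le2\Lambda$.

Now put $\sigma:=s_j-s_{j-1}$ and $z:=p^k-p^{j-1}$. By the last inequality and (4), $|z|\le2\Lambda+\sqrt\sigma$. By (5) and (4), $\langle g^{j_l},z\rangle=0$ for $l<i$, and $\langle g^j,z\rangle\ge\delta$. Therefore
$$\delta\lambda_j^k-\Lambda|z|\le\langle p^k,z\rangle=\tfrac12\big(s_k-s_{j-1}+|z|^2\big)\le\tfrac12\big(\sigma+\Lambda^2+|z|^2\big).$$
It follows that
$$\delta\lambda^k_j\le\tfrac12\big[\sigma+(3\Lambda+\sqrt\sigma)^2\big]\le9\max\{\sigma,\Lambda^2\}.$$
Since $\delta\le\sqrt\sigma$, we also have $\delta\Lambda\le\max\{\sigma,\Lambda^2\}$. Adding these gives $\delta\Lambda_i\le10\max\{\sigma,\Lambda^2\}$, which is (7). □

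Put $\beta_m:=1-2^{-m}$, $C_0:=1$ and $C_m:=C_{m-1}/\beta_m$. The numbers $C_m$ increase. Since $C_1=4\beta_1$ and $\beta_m\le\beta_{m+1}^2$, induction gives $C_m\le4\beta_m$ for $m\ge1$.

**Lemma 3.2** *Let $0\le m\le n-1$, $1\le a\le k$ and $E\ge1$. If $T_k-T_a\le E$ and at least $n-m$ elements of $J_k$ are at most $a$, then $k-a+1\le C_mE^{\beta_m}$.*

*Proof* We first derive an estimate that will be used twice. Let $1\le h\le n$. Suppose that the lemma is known for all $m\le n-h$, and that $K\Lambda_h\ge Y\ge1$ at iteration $k$.

There is an $l\in\{h,\dots,q\}$ with
$$T_{j_l}-T_{j_l-1}\ge\theta:=Y^{2^{h-l}}.$$
Otherwise (7) would give $K\Lambda_l\ge Y^{2^{h-l}}$ for $l=h,\dots,q+1$ in turn, contradicting $\Lambda_{q+1}=0$. Let $b$ be the largest index with $T_k-T_b\ge\theta$. Then $j_l\le b+1\le k$ and $T_k-T_{b+1}<\theta$. The lemma with $m=n-l$ gives $k-b\le C_{n-l}\theta^{1-2^{l-n}}$. In summary,
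$$1\le\theta\le Y,\qquad T_k-T_b\ge\theta,\qquad 1\le k-b\le C_{n-h}\,\theta\,Y^{-2^{h-n}}. \tag{8}$$

We now prove the lemma by induction on $m$ and, for fixed $m$, on $k-a$. The case $k=a$ is trivial. If $m=0$, then (5) and linear independence give $p^k=p^a$, so $k=a$.

Let $m\ge1$ and $k>a$. We may take $E=T_k-T_a\ge100$. By (6), $K\Lambda_{n-m+1}\ge\sqrt E$. So (8) applies with $h=n-m+1$ and $Y=\sqrt E$, and yields
$$k-b\le C_{m-1}\theta E^{-2^{-m}}.$$
Here $b\ge a$, because $\theta\le E$. Moreover $T_b-T_a\le E-\theta$ and $E-\theta\ge1$. By (5), the inner induction hypothesis applies to the pair $a,b$. With the concavity of $E\mapsto E^{\beta_m}$, it gives
$$b-a+1\le C_m(E-\theta)^{\beta_m}\le C_mE^{\beta_m}-C_{m-1}\theta E^{-2^{-m}}.$$
Adding the last two displays completes the induction. □

*Proof of Theorem 3.1(a)* Put $\beta:=\beta_{n-1}=\alpha_n/2$. For any $k$ in the run, apply (8) with $h=1$ and $Y=Ks_k=T_k/K$. This is allowed because $s_k\ge s_1\ge1$. We obtain an index $b$ with $0\le b<k$ and
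$$k-b\le4\beta K^{1-\beta}\theta\,T_k^{\beta-1}\le4K^{1-\beta}\big(T_k^\beta-T_b^\beta\big).$$
By induction on $k$,
$$k\le4K^{1-\beta}T_k^\beta\le4K^2s_k^\beta.$$
Since $s_k<R^2$, the assertion follows. □

### 3.2 The lower bounds

We choose the secants first and fit a function to them afterwards.

**Lemma 3.3** *Let finitely many distinct points $z^i$, values $f_i$ and vectors $v^i$ satisfy $|v^i|\le L$ and $|f_i-f_j|<L|z^i-z^j|$ for $i\ne j$. For each $\xi>0$, there is an $L$-Lipschitz $C^\infty$ function $f\ge\min_if_i-\xi$ that equals $f_i+\langle v^i,\cdot-z^i\rangle$ near each $z^i$.*

*Proof* The prescribed affine pieces define an $L$-Lipschitz function on the union of sufficiently small closed balls around the points $z^i$, with values at least $\min_if_i-\xi$. A real $L$-Lipschitz function on a subset of $\mathbb{R}^n$ has an $L$-Lipschitz extension to $\mathbb{R}^n$ [15]. Take the maximum of this extension and $\min_if_i-\xi$. Then convolve with a smooth even probability density whose support is much smaller than the balls. □

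Scale so that $L=2$, and put $\rho:=R/12$. Then $|\hat g^k|>\nu$ means $s_k<36\rho^2$. Let $N$ be the number of null steps claimed in (b), (c) or (d). We may assume $N\ge1$, whence $\rho\ge10$.

Simulate the algorithm with the given rule, reporting every function value as 0. Choose $g^1\perp d^0$ with $|g^1|=1/(4\rho)$, so that $s_1=16\rho^2$ and $d^1\neq d^0$. For $k=1,\dots,N$ we shall choose $g^{k+1}$, knowing $\hat G_k$, so that
$$|g^{k+1}|\le2,\qquad\langle g^{k+1},p^k\rangle=0,\qquad s_{k+1}<36\rho^2,\qquad d^{k+1}\notin\{d^0,\dots,d^k\}. \tag{9}$$

This suffices. Lemma 3.3 provides an $f$ that vanishes at $x^1$ and has value 0 and gradient $g^{k+1}$ at $x^1+\varepsilon d^k$, for $0\le k\le N$. Put $\gamma(x^1,d^k,\varepsilon):=g^{k+1}$, and define all other secants by the mean value theorem. This is an exact instance, and the first $N$ iterations on it are the simulated null steps.

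*Proof of Theorem 3.1(b,c)* Call iteration $k$ *full* if $\hat G_k$ is a basis of $\mathbb{R}^n$ in which all coordinates of $p^k$ are positive. We use two kinds of moves. Each has a parameter $\eta\in[2/3,1]$, to be fixed later.

*Free moves.* If $k$ is not full, there is a unit vector $u\perp p^k$ with $\langle g,u\rangle\ge0$ for all $g\in\hat G_k$. Indeed, if $\hat G_k$ does not span $\mathbb{R}^n$, take $u\perp\hat G_k$. Otherwise $\hat G_k$ is a basis in which some coordinate of $p^k$ vanishes, and we normalize the corresponding dual basis vector.

Put $g^{k+1}:=u/\eta$. Write $p^k$ as a nonnegative combination of $\hat G_k$, using (2). The members with positive coefficients are tight at $p^k$, and they are orthogonal to $u$ because $\langle p^k,u\rangle=0$. Hence (3) gives
$$p^{k+1}=p^k+\eta u,\qquad s_{k+1}-s_k=|g^{k+1}|^{-2}\le1. \tag{10}$$

*Frames.* A *frame* for $p$ is a decomposition
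$$p=v+\sum_{i=1}^h r_iu_i,$$
together with offsets $0\le\omega_i<r_i$. Here $v,u_1,\dots,u_h$ are mutually orthogonal, $|u_i|=1$ and $|v|^2\ge s_1$. Its *frame vectors* are
$$a_0:=v/|v|^2,\qquad a_i:=(u_i-\omega_ia_0)/(r_i-\omega_i),\quad i=1,\dots,h.$$
They are linearly independent and tight at $p$. Since $u_i=(r_i-\omega_i)a_i+\omega_ia_0$, the vector $p$ is a combination of all of them with positive coefficients.

*Merges.* We show below that at a full iteration, $\hat G_k$ is the set of frame vectors of a frame for $p^k$, necessarily with $h=n-1$. A *merge at level* $i\in\{1,\dots,h\}$ puts
$$w:=\sum_{l\ge i}r_lu_l,\qquad u:=w/|w|,\qquad g^{k+1}:=(u-|w|a_0)/\eta.$$
Then $g^{k+1}\perp p^k$. Consider the frame for $p^k+\eta u$ obtained by replacing the terms with $l\ge i$ by the single term $(|w|+\eta)u$, with offset $|w|$. Its frame vectors are $a_0,\dots,a_{i-1},g^{k+1}$. For $l\ge i$ we have $\langle a_l,u\rangle>0$, so $\langle a_l,p^k+\eta u\rangle>1$. By (3),
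$$p^{k+1}=p^k+\eta u,\qquad s_{k+1}-s_k=2\eta|w|+\eta^2\le2|w|+1. \tag{11}$$

*Structure at full iterations.* Let $k_0$ be 1 or an iteration immediately following a merge. Then $G_{k_0}$ contains the frame vectors of a frame for $p^{k_0}$, and no other member of $G_{k_0}$ is tight at $p^{k_0}$. For $k_0=1$, take $v=p^1$ and $h=0$. Let $k\ge k_0$ be the next full iteration, so that the moves at iterations $k_0,\dots,k-1$ are free.

The *entry index* of $g\in\hat G_k$ is the least $l\ge k_0$ such that $g$ belongs to all of $\hat G_l,\dots,\hat G_k$. If $l>k_0$, then $g\in\{g^l,\hat g^l\}$. If $l=k_0$, then $g\in G_{k_0}\cup\{\hat g^{k_0}\}$. By the choice of free moves,
$$1\le\langle g,p^l\rangle\le\langle g,p^{l+1}\rangle\le\dots\le\langle g,p^k\rangle=1.$$
Thus $g$ is tight at $p^l$ and orthogonal to $g^{l+1},\dots,g^k$.

Say that $g$ *entered as an aggregate* if $g=\hat g^l$. Let $b$ be the largest entry index of such a member of $\hat G_k$, or $b:=k_0$ if there is none. Split $\hat G_k$ into the set $G'$ of members with entry index at most $b$ and the remainder $G''$. Each member of $G''$ is a secant $g^l$ with entry index $l>b$. These secants are orthogonal to one another and to $G'$. Also $p^k-p^b\perp G'$.

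Let $P$ be the orthogonal projector onto $\operatorname{span}G'$. Since $\hat G_k$ spans $\mathbb{R}^n$ and its members are tight at $p^k$, (10) gives
$$|Pp^b|^2+\sum_{g\in G''}|g|^{-2}=s_k=|p^b|^2+\sum_{l=b+1}^k|g^l|^{-2}.$$
Hence $Pp^b=p^b$ and $G''=\{g^{b+1},\dots,g^k\}$. The coordinates of $p^b$ in $G'$ are therefore those of $p^k$, and are all positive. There are two cases.

- If some member entered as an aggregate, then $\hat g^b\in G'$, which forces $G'=\{\hat g^b\}$. We start a new frame with $v:=p^b$.
- Otherwise $G'$ consists of frame vectors of $p^{k_0}$. It contains all of them, since its span contains $p^{k_0}$. We keep that frame.

In either case, append the free displacements $p^l-p^{l-1}$, $b<l\le k$, as new terms with offset 0. This gives a frame for $p^k$ whose set of frame vectors is $\hat G_k$, as required.

*Choice of levels.* Put
$$W_i:=\sum_{l\ge i}r_l^2,\qquad\Theta_i:=6\cdot2^{n-i}\rho^{2^{1-i}},\qquad 1\le i\le n-1.$$
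At a full iteration, merge at the largest level $i$ with $W_i\le\Theta_i^2$. As long as
$$s_k-s_1\le\rho^2, \tag{12}$$
we have $W_1=s_k-|v|^2\le\rho^2\le\Theta_1^2$, so such a level exists. In addition,
$$|g^{k+1}|^2=\frac{1+|w|^2/|v|^2}{\eta^2}\le\frac{17}{16}\cdot\frac94<4.$$
By (11), a merge at level $i$ increases $s$ by at most $3\Theta_i$.

Suppose that (12) holds up to iteration $k\le N$. Among the first $k$ moves, let $S_i$ be the total increase of $s$ due to free moves and to merges at levels $\ge i$. Then $S_1=s_{k+1}-s_1$ and $S_{n-1}\le3\Theta_{n-1}k$.

Fix $i\le n-2$. The quantity $W_{i+1}$ vanishes at the start and after every merge at a level $\le i$. Appending a free displacement, or merging at a level $>i$, increases it by at most the corresponding increase of $s$. Starting a new frame only removes terms. On the other hand, a merge at level $i$ requires $W_{i+1}>\Theta_{i+1}^2$. Hence there are at most $S_{i+1}/\Theta_{i+1}^2$ merges at level $i$, and
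$$S_i\le S_{i+1}\big(1+3\Theta_i/\Theta_{i+1}^2\big)=S_{i+1}\big(1+2^{1+i-n}\big).$$
The product of these factors is at most $\exp(1)$. Since $N\le\rho^{\alpha_n}/100$, we get
$$s_{k+1}-s_1\le36\exp(1)\,k\rho^{2^{2-n}}\le100k\rho^{2^{2-n}}\le\rho^2.$$
Thus (12) holds for all $k\le N+1$.

In both kinds of moves, $u$ is not parallel to $p^k$. Different values of $\eta$ therefore give different directions $d^{k+1}$, and we choose $\eta$ to avoid the earlier directions. This establishes (9) and proves (b).

With storage $n-1$, no iteration is full. Then (10) gives $s_{k+1}-s_1\le k\le\rho^2$ for $k\le\lfloor c_0R^2\rfloor$, which proves (c). □

*Proof of Theorem 3.1(d)* Work in an oriented plane containing $g^1$. Let $u$ be the rotation of $p^k/|p^k|$ by $\pi/2$, and put $g^{k+1}:=u/\eta$ with $\eta\in[2/3,1]$.

Let $\bar\tau:=\min\{\tau,\rho\}$, so that $N\le\rho^2/\bar\tau$. For $k\le N$, each member of $\hat G_k$ is some $g^j$ or $\hat g^j$ with $k+1-j\le\bar\tau$. This follows from the lifetime if $\tau\le\rho$, and from $k\le\rho$ otherwise. We count $g^1=\hat g^1$ as an aggregate.

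Let $\phi_k$ be the polar angle of $p^k$. We prove by induction on $k\le N$ that
$$0<\phi_{k+1}-\phi_k\le\frac1{2\rho},\qquad\ln\frac{s_{k+1}}{s_1}\le\frac{k\bar\tau}{2\rho^2}. \tag{13}$$
By the induction hypothesis, the aggregates in $G_{k+1}$ have angles in $[\phi_k-\frac12,\phi_k]$. The other members have angles in $[\phi_k+\frac\pi2-\frac12,\phi_k+\frac\pi2]$. In particular $0\notin\operatorname{co}G_{k+1}$.

The new secant is tight at $p^{k+1}$. Otherwise $\hat g^{k+1}\in\operatorname{co}\hat G_k$, which would give $p^{k+1}=p^k$, contrary to (4). Thus
$$\sin(\phi_{k+1}-\phi_k)=\eta/|p^{k+1}|\le1/(4\rho).$$
Together with $\langle p^k,p^{k+1}\rangle>0$, this proves the first part of (13).

The angle bounds now show that $p^{k+1}$ lies outside the cone generated by the members that are not aggregates. By (3), some aggregate $\hat g^j\in\hat G_k$ is tight at $p^{k+1}$. This means $|p^{k+1}|\cos\psi=|p^j|$, where
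$$\psi:=\phi_{k+1}-\phi_j\le\frac{k+1-j}{2\rho}\le\frac12.$$
Hence
$$\ln\frac{s_{k+1}}{s_j}=-2\ln\cos\psi\le2\psi^2\le\frac{(k+1-j)\bar\tau}{2\rho^2},$$
and the second part of (13) follows. Consequently $s_{k+1}\le16\exp(1/2)\rho^2<36\rho^2$.

Finally, $\min_{g\in\hat G_k}\langle g,p^{k+1}\rangle=1$, so $p^{k+1}$ is determined by its direction. As $\langle u,p^{k+1}\rangle=\eta$, we can again choose $\eta$ so that (9) holds. □

*Remark 3.1* (a) We have $\alpha_2=1$, $\alpha_3=3/2$ and $\alpha_4=7/4$. For fixed $\kappa$, raising the storage from 1 to $n-1$ leaves the worst-case order unchanged, whereas the $n$th vector gains a factor of order $R^{2^{2-n}}$. The constants do not depend on $n$, so this gain is bounded once $n\ge2+\log_2\log_2R$.

(b) For $n=2$, Theorem 3.1(a) and (d) with $\tau=\infty$ show that selection has the optimal order $R$ among all rules. This includes the accumulation used in [1, 2].

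(c) Keeping the current aggregate and the last $M$ secants gives lifetime $M$. For fixed $M$, the worst case then has order $R^2$, even if $M$ far exceeds $n$.

(d) Our functions are affine near the trial points. The discrete gradient of [1] takes $n-1$ coordinates from difference quotients near the trial point and the remaining one from (1). With sufficiently small increments it returns exactly the secants constructed above.

(e) The lower bounds are not claimed for randomized rules. Parts (b) and (d) also use the restriction (2), which excludes storing convex combinations other than the aggregates.

## 4 Extensions

Step 2 clears the bundle, so a long run can recur after every serious step. This gives the worst case for a whole stage.

**Theorem 4.1** *Let $n\ge2$ and $R\ge1$, and let Algorithm 2.1 use selection.*

(a) *If Assumption 2.1 holds and $f(x^1)-\inf f\le\Delta$, then the number of iterations is at most*
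$$400(1-\kappa)^{-2}\Big(1+\frac{\Delta}{\kappa\varepsilon\nu}\Big)R^{\alpha_n}.$$

(b) *Suppose that $c_0R^{\alpha_n}\ge1$, $\Delta\ge2\varepsilon\nu$, and serious steps take $t_k=\varepsilon$. Then there are an exact instance and starting data with $f(x^1)-\inf f\le\Delta$ for which the number of iterations is at least $c_0\lfloor\Delta/(2\varepsilon\nu)\rfloor R^{\alpha_n}$.*

*Proof* Each serious step decreases $f$ by more than $\kappa\varepsilon\nu$, so (a) follows from Theorem 3.1(a).

For (b), make the $N=\lfloor c_0R^{\alpha_n}\rfloor$ moves from the proof of Theorem 3.1(b). Under selection the stored vectors are always the frame vectors, and $v=p^1$ throughout. By (12), the directions $d^1,\dots,d^{N+1}$ make angles of at most $\arctan(1/4)<\pi/12$ with $-v$. In particular, their mutual distances are less than $1/2$.

At iteration $N+1$, make one more merge at level 1, now with $\eta:=4\rho-|w|\ge3\rho$. The verification of $p^{N+2}=p^{N+1}+\eta u$ is unchanged, and $|g^{N+2}|\le2$. Thus $p^{N+2}=v+4\rho u$. The direction $\bar d:=d^{N+2}$ makes the angle $\pi/4$ with $-v$, and
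$$\bar\nu:=|\hat g^{N+2}|=\frac1{4\sqrt2\rho}\in(\nu,2\nu),\qquad\langle g^1,\bar d\rangle=-\bar\nu.$$

Let $I:=\lfloor\Delta/(2\varepsilon\nu)\rfloor$ and $z^i:=i\varepsilon\bar d$ for $0\le i\le I$. Prescribe the value $-i\varepsilon\bar\nu$ at $z^i$ and at the points $z^i+\varepsilon d^k$, $1\le k\le N+1$. Prescribe the gradient $g^1$ at $z^i$ and the gradient $g^{k+1}$ at $z^i+\varepsilon d^k$.

Points belonging to different indices $i,j$ are at least $\varepsilon|i-j|/2$ apart. For two trial points this follows from $|d^k-d^l|<1/2$. For a point $z^i$ and a trial point, it holds because the angle between $\bar d$ and $d^k$ lies in $[\pi/6,\pi/3]$. Since $\bar\nu<1$ and $L=2$, Lemma 3.3 applies. As $I\varepsilon\bar\nu<\Delta$, we may arrange that $f(0)-\inf f\le\Delta$.

For $i<I$, put $\gamma(z^i,d^k,\varepsilon):=g^{k+1}$ and $\gamma(z^i,\bar d,\varepsilon):=g^1$. These secants satisfy (1). Define the others by the mean value theorem, and start from $x^1=0$ and $d^0=\bar d$. At each $z^i$ with $i<I$, the algorithm makes $N+1$ null steps and then a serious step to $z^{i+1}$. □

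We close with weaker assumptions on the secants. The upper bounds used (1) only to obtain $\langle g^{k+1},p^k\rangle\le\kappa$ after a null step. They therefore remain true for quasisecants, for which "$\le$" replaces "$=$" in (1).

More generally, suppose that a failed descent test only guarantees
$$\langle g^{k+1},d^k\rangle\ge-\bar\kappa|\hat g^k|$$
for a fixed $\bar\kappa\in(\kappa,1)$, as in [10, Assumption 4.1], and that the secants are still bounded by $L$. Then Theorems 3.1(a) and 4.1(a) hold with $1-\bar\kappa$ in place of $1-\kappa$. In particular, they bound the number of line searches when the secants are subgradients found by [10, Procedure 4.1]. Exact instances satisfy both weaker assumptions, so the exponent $\alpha_n$ is sharp under these assumptions as well.
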